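\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\cF}{{\cal F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}

\title{Optimality of the Karhunen--Lo\`eve basis for the $M$ largest
Gaussian coefficients in $\ell_p$, $p\ge4$,\\ and a \v{S}id\'ak-type inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every centered real Gaussian vector, every $M$ and every $p\ge4$, the
Karhunen--Lo\`eve basis maximizes, among orthonormal bases, the expected sum
of the $p$-th powers of the $M$ largest moduli of the coefficients. This is
the $\ell_p$ form of a conjecture of Mallat and Zeitouni, whose original case
$p=2$ is not settled here. The result follows from a comparison of correlated
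Gaussians with independent ones whose variances are enlarged by a term
quadratic in the covariances. The comparison holds for increasing submodular
functions of the moduli that are homogeneous of degree at least two. In
particular it covers the energy of the $M$ largest coefficients, for which
the comparison without enlargement is known to be false.
\end{abstract}

\section{Introduction}
Mallat and Zeitouni \cite{MZ} conjectured that no orthonormal basis puts more
expected energy into the $M$ largest coefficients of a Gaussian vector than
its Karhunen--Lo\`eve basis. They proved this for $M=1$ in two steps.
\v{S}id\'ak's inequality \cite{Si} makes the coefficients independent, and
majorization then replaces their variances by the eigenvalues. The second
step works for every $M$. The first does not, by an example of van Handel
recorded in \cite{MZ}. The bounds obtained since for general $M$ lose a
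factor: a universal constant in the error \cite{LT}, or $1+O(M^{-1/2})$ in
the retained energy \cite{GJL}.

This note gives a substitute for the first step that is valid for every $M$
and every covariance. When the coefficients are measured in $\ell_p$ with
$p\ge4$, it fits the second step exactly, and the Karhunen--Lo\`eve basis is
optimal with no loss. For $p=2$ a loss remains, of second order in the
correlations, so we fall short of the original conjecture.

\section{The inequalities}
Let $\bY=(Y_1,\ldots,Y_N)$ have independent centered Gaussian components with
variances $\sigma_1\ge\cdots\ge\sigma_N$. For $1\le M\le N$ put
$$\phi_{M,p}(x)=\max_{|I|=M}\sum_{i\in I}|x_i|^p .$$
The conjecture of \cite{MZ} states that
$E\phi_{M,2}(T\bY)\le E\phi_{M,2}(\bY)$ for every orthogonal $T$.

We use only three properties of $\phi_{M,p}$. Let $\cF_p$ be the class of
continuous $f:\R^N\to\R$, of polynomial growth and even in each variable,
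whose increments
$$\Delta_i(x,h)=f(x+he_i)-f(x),\qquad x\in[0,\infty)^N,\ h>0,$$
satisfy
\begin{itemize}
\item[(a)] $\Delta_i(x,h)\ge0$;
\item[(b)] $\Delta_i(x,h)$ is nonincreasing in $x_j$ for each $j\ne i$;
\item[(c)] $\Delta_i(tx,th)\ge t^p\Delta_i(x,h)$ for $t\ge1$.
\end{itemize}
Condition (b) is submodularity, and (c) holds if $f$ is homogeneous of degree
$p$. The classes decrease as $p$ grows, and each is preserved by rescaling
individual coordinates. The main examples are
\begin{equation}\label{ex}
f(x)=\int_0^\infty r\big(\{j:|x_j|>s\}\big)\,w(s)\,ds ,
\end{equation}
where $r$ is an increasing submodular set function with $r(\emptyset)=0$, and
$w\ge0$ has polynomial growth with $w(s)/s^{p-1}$ nondecreasing. Indeed, with
$A_s=\{j\ne i:x_j>s\}$,
$$\Delta_i(x,h)=\int_{x_i}^{x_i+h}\big[r(A_s\cup\{i\})-r(A_s)\big]w(s)\,ds,$$
from which (a)--(c) are immediate. The choice $r(A)=\min(|A|,M)$,
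$w(s)=ps^{p-1}$ gives $\phi_{M,p}$. The rank function of any matroid gives
the maximal weight of a basis.

\begin{theorem}\label{thm1}
Let $p\ge2$ and $1\le\kappa\le2$ satisfy $(p-1)\kappa^2\ge\kappa+2$. Let $\bX$
be a centered Gaussian vector in $\R^N$ with covariance $\Sigma$, and let
$\tilde\bX$ have independent centered Gaussian components with variances
\begin{equation}\label{var}
\tilde\eta_i=\Big(\Sigma_{ii}^2+\kappa\sum_{j\ne i}\Sigma_{ij}^2\Big)^{1/2}.
\end{equation}
Then $Ef(\bX)\le Ef(\tilde\bX)$ for every $f\in\cF_p$.
\end{theorem}

The two cases of interest are $(p,\kappa)=(4,1)$ and $(p,\kappa)=(2,2)$. In
the first, $\tilde\eta_i^2=(\Sigma^2)_{ii}$, and the diagonal of $\Sigma^2$ is
majorized by its spectrum. This leads to the main result.

\begin{theorem}\label{thm2}
If $f\in\cF_4$ is permutation symmetric, then $Ef(T\bY)\le Ef(\bY)$ for every
orthogonal $T$. In particular, for all $1\le M\le N$ and all $p\ge4$,
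\begin{equation}\label{main}
E\phi_{M,p}(T\bY)\le E\phi_{M,p}(\bY).
\end{equation}
If $M<N$ and $\sigma_N>0$, equality holds in \eqref{main} if and only if the
components of $T\bY$ are independent.
\end{theorem}

By \eqref{ex}, the power $|x_i|^p$ in \eqref{main} may be replaced by any
increasing convex function of $x_i^4$ with polynomial growth. The ordered
coefficients may also be given arbitrary nonnegative nonincreasing weights.

In the second case, Theorem \ref{thm1} says that the inequality
$E\phi_{M,2}(\bX)\le E\phi_{M,2}(\tilde\bX)$ asked about in \cite{MZ} is true
with the variances \eqref{var} and $\kappa=2$. Van Handel's example shows that
it is false with $\kappa=0$. For the original problem we obtain the following.

\begin{corollary}\label{cor}
Let $\sigma_N>0$, let $T$ be orthogonal, and let $\rho_{ij}$ be the
correlations of $T\bY$. Then for every $M$,
$$E\phi_{M,2}(T\bY)\le\Big(1+2\max_i\sum_{j\ne i}\rho_{ij}^2\Big)^{1/2}
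E\phi_{M,2}(\bY).$$
\end{corollary}

To prove Theorem \ref{thm1} we maximize $Ef(\bX)$ over all covariances for
which the quantities \eqref{var} obey given bounds. At a maximizer, the mean
Hessian of $f$ is an explicit function of the covariance and of the Lagrange
multipliers. Every row of a mean Hessian satisfies a certain inequality
(Lemma \ref{row}), and unless the maximizer is diagonal, one of its rows
violates that inequality.

\section{The case of smooth $f$}
Throughout, $g,g_1,\ldots,g_N$ are independent standard Gaussians with density
$\varphi$ and distribution function $\Phi$. The symbol $\preceq$ denotes the
positive semidefinite order, and $\diag H$ is the diagonal part of $H$. We
begin with an estimate in one dimension.

\begin{lemma}\label{scalar}
For $m>0$ put $\delta(s)=\varphi(s-m)-\varphi(s+m)$ and $u(s)=P(|m+g|\le s)$.
Then for every $a>0$,
$$a^2\delta(a)^2\le m\,u(a)\int_a^\infty s\,\delta(s)\,ds .$$
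\end{lemma}

\begin{proof}
Fix $a$. We must show that $A(m)\le B(m)$, where
$$A(m)=\frac{a\delta(a)}{m\,u(a)},\qquad
B(m)=\frac1{a\delta(a)}\int_a^\infty s\,\delta(s)\,ds .$$
Recall that $\psi=\varphi/\Phi$ is decreasing and that
$z+\psi(z)=E(z-g\mid g<z)$ is increasing. Put $z=a-m$. Then
$\delta(a)=\varphi(z)-\varphi(z-2a)$ and $u(a)=\Phi(z)-\Phi(z-2a)$. Since
$\varphi(z-2a)\ge\psi(z)\Phi(z-2a)$, we get
\begin{equation}\label{A}
A(m)\le\frac am\,\psi(a-m).
\end{equation}

Suppose first that $m\ge1$. We have $\delta(s)=\varphi(s-m)(1-e^{-2sm})$, and
$s(1-e^{-2sm})$ increases with $s$. Hence $B(m)\ge(1-\Phi(z))/\varphi(z)$.
Also $a/m\le1+|z|$. By \eqref{A} it suffices to show that
$\Phi(z)(1-\Phi(z))\ge(1+|z|)\varphi(z)^2$. The derivative of the bivariate
normal distribution function with respect to the correlation is its density
\cite{Pl}. Integrating at the point $(z,z)$ from correlation $0$ to
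correlation $1$ gives
$$\frac{\Phi(z)(1-\Phi(z))}{\varphi(z)^2}
=\int_0^1\frac{e^{z^2\rho/(1+\rho)}}{\sqrt{1-\rho^2}}\,d\rho
\ge\frac\pi2+\Big(\frac\pi2-1\Big)z^2\ge\frac{3+z^2}2\ge1+|z| .$$

Suppose now that $m\le1$. Here we use
$\delta(s)=2e^{-m^2/2}\varphi(s)\sinh(ms)$, which gives
$$A(m)=a\varphi(a)\,
\frac{\int_0^a\cosh(ms)\,ds}{\int_0^a\varphi(s)\cosh(ms)\,ds}.$$
On $[0,a]$ the function $\varphi$ decreases while $\cosh s/\cosh(ms)$ is
nondecreasing. Chebyshev's association inequality and \eqref{A} therefore give
$A(m)\le A(1)\le a\psi(a-1)$. Next, $\sinh(ms)/\sinh(ma)\ge s/a$ for $s\ge a$.
Together with the Mills bound $1-\Phi(a)\ge a\varphi(a)/(a^2+1)$, this gives
$$B(m)\ge\frac{a\varphi(a)+1-\Phi(a)}{a^2\varphi(a)}\ge\frac{a^2+2}{a(a^2+1)} .$$
It remains to check that
$$G(a):=\log\Big(\frac{a^2(a^2+1)}{a^2+2}\,\psi(a-1)\Big)\le0 .$$
We have
$$G'(a)=\frac2a+\frac{2a}{(a^2+1)(a^2+2)}-\big(a-1+\psi(a-1)\big).$$
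The middle term has derivative at most $1$, and it decreases for $a\ge1$. Thus
$G$ is concave, and $G''\le-1/2$ on $(0,2]$. From $\psi(1)=0.2876$, to four
decimals, we get $G(2)<-0.04$ and $-0.16<G'(2)<0$. Hence $G<0$ on
$[2,\infty)$, and for $a<2$,
$$G(a)\le-0.04+0.16(2-a)-\tfrac14(2-a)^2\le-0.04+0.16^2<0 .\qedhere$$
\end{proof}

Let $p\ge2$. Call $f\in\cF_p$ \emph{smooth} if it has a locally Lipschitz
gradient on $\R^N$, is $C^2$ off the coordinate hyperplanes with polynomially
bounded second derivatives, and has strictly positive first derivatives on
$(0,\infty)^N$. Writing subscripts for partial derivatives, we then have on
$(0,\infty)^N$
\begin{equation}\label{diff}
f_i>0,\qquad f_{ij}\le0\ \ (i\ne j),\qquad \sum_jx_jf_{ij}\ge(p-1)f_i .
\end{equation}
For a centered Gaussian vector $\bX$ whose covariance $\Sigma$ has positive
diagonal, define
$$H=E\nabla^2f(\bX),\qquad D_j=(p-1)E\frac{f_j(\bX)}{X_j},$$
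and let $D$ be the diagonal matrix with entries $D_j$. These are positive.
They are finite because $f_j$ vanishes on $\{x_j=0\}$.

\begin{lemma}\label{row}
Let $f\in\cF_p$ be smooth. Then $D\preceq H\preceq2\diag H$. If $\Sigma$ is
invertible, then for each $i$,
\begin{equation}\label{rowineq}
(p-1)\sum_{j\ne i}\frac{H_{ij}^2}{D_j}\le(H\Sigma)_{ii}(\Sigma^{-1})_{ii}-H_{ii}.
\end{equation}
\end{lemma}

\begin{proof}
Let $L(x)$ be $\nabla^2f(x)$ minus the diagonal matrix with entries
$(p-1)f_j(x)/x_j$. By \eqref{diff}, for $x$ in the positive orthant the matrix
$(x_ix_jL_{ij})$ is diagonally dominant with nonnegative diagonal. Therefore
\begin{equation}\label{L}
0\preceq L(x)\preceq2\diag L(x).
\end{equation}
By symmetry this holds in every open orthant. Taking expectations proves the
first assertion.

Rescaling the $i$-th coordinate multiplies both sides of \eqref{rowineq} by
the same factor, so we may assume $(\Sigma^{-1})_{ii}=1$. Then $X_i=\mu+g$,
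where $\mu$ is a linear function of $\bX'=(X_j)_{j\ne i}$ and $g$ is
independent of $\bX'$. Condition on $\bX'$, and let $\delta,u$ be as in Lemma
\ref{scalar} with $m=|\mu|$. (If $\mu=0$, then $\delta=0$.) For $s>0$ let
$y(s)$ be the point whose $i$-th coordinate is $s$ and whose other coordinates
are the $|X_j|$. Put
$$b(s)=f_i(y(s)),\qquad \gamma_j(s)=-f_{ij}(y(s))\ge0\quad(j\ne i).$$
Since $p\ge2$, \eqref{diff} gives
\begin{equation}\label{sum}
\sum_{j\ne i}|X_j|\gamma_j(s)\le sb'(s)-b(s)=s^2\Big(\frac{b(s)}s\Big)' .
\end{equation}
The function $f_{ij}$ is odd in $x_i$, so
$$\big|E(f_{ij}(\bX)\mid\bX')\big|=\int_0^\infty\gamma_j(s)\delta(s)\,ds .$$
Since $f_j\ge0$ on the positive orthant,
$f_j(y(t))\ge\int_t^\infty\gamma_j(s)\,ds$ for all $t>0$. Taking $t=|X_i|$,
$$D_j\ge(p-1)\,E\int_0^\infty\frac{\gamma_j(s)u(s)}{|X_j|}\,ds .$$
By the last two displays and the Cauchy--Schwarz inequality,
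$$(p-1)\frac{H_{ij}^2}{D_j}\le
E\int_0^\infty|X_j|\gamma_j(s)\frac{\delta(s)^2}{u(s)}\,ds .$$
Sum over $j\ne i$, and apply \eqref{sum}, Lemma \ref{scalar} and Tonelli's
theorem:
\begin{align*}
(p-1)\sum_{j\ne i}\frac{H_{ij}^2}{D_j}
&\le E\Big(|\mu|\int_0^\infty\Big(\frac{b(s)}s\Big)'\int_s^\infty t\,\delta(t)\,dt\,ds\Big)\\
&\le E\Big(|\mu|\int_0^\infty b(t)\delta(t)\,dt\Big)=E\big(\mu f_i(\bX)\big).
\end{align*}
Finally, $\mu=X_i-g$, and Gaussian integration by parts gives
$E(X_if_i(\bX))=(H\Sigma)_{ii}$ and $E(gf_i(\bX))=H_{ii}$.
\end{proof}

\begin{lemma}\label{smooth}
Theorem \ref{thm1} holds if $f$ is smooth.
\end{lemma}

\begin{proof}
By continuity we may assume that all $\tilde\eta_i$ are positive. Keep these
numbers fixed, and maximize $F(\Sigma)=Ef(\bX)$ over the compact convex set
$$K=\Big\{\Sigma\succeq0:\ \Sigma_{ii}^2+\kappa\sum_{j\ne i}\Sigma_{ij}^2
\le\tilde\eta_i^2\ \text{ for all }i\Big\}.$$
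By (a), it suffices to find a diagonal maximizer. If a maximizer has
$\Sigma_{ii}=0$, its $i$-th row vanishes, and replacing $\Sigma_{ii}$ by
$\tilde\eta_i$ gives another maximizer. So let $\Sigma$ be a maximizer with
$\eta_i:=\Sigma_{ii}>0$ for all $i$. We show that it is diagonal.

By the Gaussian interpolation formula, the derivative of $F$ at $\Sigma$
towards $\Sigma'\in K$ is $\frac12\operatorname{tr}(H(\Sigma'-\Sigma))$. (The
formula extends to our $f$ by mollification, since the coordinate hyperplanes
are null sets whenever the variances are positive.) Hence $\Sigma$ maximizes
the linear functional $\operatorname{tr}(H\,\cdot)$ on $K$. A small multiple
of the identity satisfies all the constraints strictly. So there are Lagrange
multipliers $c_i\ge0$ and $Z\succeq0$, with $Z\Sigma=0$, such that
$$H+Z=\kappa(C\Sigma+\Sigma C)-2(\kappa-1)\,C\diag\Sigma ,$$
where $C$ is the diagonal matrix with entries $c_i$. If $\Sigma v=0$, this
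gives $v^{\top}Hv\le0$, and so $v=0$ because $H\succeq D\succ0$. Thus $\Sigma$
is invertible and $Z=0$. We obtain
\begin{equation}\label{kkt}
H_{ii}=2c_i\eta_i,\qquad H_{ij}=\kappa(c_i+c_j)\Sigma_{ij}\quad(i\ne j).
\end{equation}
In particular every $c_i$ is positive.

Suppose that $\Sigma$ is not diagonal. Among the rows that have a nonzero
off-diagonal entry, choose a row $i$ for which $c_i\eta_i^2$ is largest. Put
$$h=H_{ii},\quad \xi=\eta_i(\Sigma^{-1})_{ii}-1\ge0,\quad
S=\sum_{j\ne i}\frac{H_{ij}^2}{D_j},\quad S'=\sum_{j\ne i}\frac{H_{ij}^2}{H_{jj}} .$$
We need three estimates. The first is
\begin{equation}\label{one}
S'<S\qquad\text{and}\qquad S'\le h .
\end{equation}
Indeed, $H-D\succeq0$ implies that $H_{jj}>D_j$ whenever $H_{ij}\ne0$ with
$j\ne i$, and such a $j$ exists by \eqref{kkt}. Also, $0\preceq H\preceq2\diag H$
implies that the off-diagonal part of the matrix $(H_{jk}/\sqrt{H_{jj}H_{kk}})$
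has operator norm at most $1$. Its $i$-th row has squared length $S'/h$.

The second estimate is
\begin{equation}\label{two}
\kappa h\xi+(\kappa-1)\xi S\le S .
\end{equation}
To see it, let $v=He_i-he_i$. Since $D^{-1}\succeq H^{-1}$,
$$S=v^{\top}D^{-1}v\ge v^{\top}H^{-1}v=h^2(H^{-1})_{ii}-h .$$
Now let $w=\eta_i\Sigma^{-1}e_i$, so that $w_i=1+\xi$ and
$w^{\top}(C\Sigma+\Sigma C)w=h(1+\xi)$. By \eqref{kkt},
$$0<w^{\top}Hw=\kappa h(1+\xi)-(\kappa-1)\sum_jH_{jj}w_j^2
\le h(1+\xi)\big(1-(\kappa-1)\xi\big).$$
By Cauchy--Schwarz, $(H^{-1})_{ii}\ge w_i^2/(w^{\top}Hw)$. Therefore
$$S\ge\frac{h(1+\xi)}{1-(\kappa-1)\xi}-h=\frac{\kappa h\xi}{1-(\kappa-1)\xi}.$$
The denominator is positive, so this is \eqref{two}.

The third estimate uses the choice of $i$. If $j\ne i$ and $\Sigma_{ij}\ne0$,
then $c_j\eta_j^2\le c_i\eta_i^2$, so
$\eta_i(c_i+c_j)\ge2\eta_i\sqrt{c_ic_j}\ge2c_j\eta_j=H_{jj}$. By \eqref{kkt},
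\begin{equation}\label{three}
\frac\kappa{\eta_i}\sum_{j\ne i}H_{ij}\Sigma_{ij}
=\sum_{j\ne i}\frac{H_{ij}^2}{\eta_i(c_i+c_j)}\le S' .
\end{equation}

Let $R$ be the right side of \eqref{rowineq}. Then
$$R=h\xi+\frac{1+\xi}{\eta_i}\sum_{j\ne i}H_{ij}\Sigma_{ij} .$$
Since $1\le\kappa\le2$, \eqref{one} gives $S'\le(\kappa-1)S+(2-\kappa)h$. Using
\eqref{three}, \eqref{one} and \eqref{two} in turn,
\begin{align*}
\kappa R&\le\kappa h\xi+S'+\xi S'\\
&<S+\big[\kappa h\xi+(\kappa-1)\xi S\big]+(2-\kappa)h\xi\\
&\le2S+\frac{2-\kappa}\kappa\,S=\frac{\kappa+2}\kappa\,S .
\end{align*}
Hence $R<(\kappa+2)S/\kappa^2\le(p-1)S$, which contradicts Lemma \ref{row}.
\end{proof}

\section{The general case}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $f\in\cF_p$ and $0<\varepsilon<1$. Let $\zeta_1,\ldots,\zeta_N$ be
independent, with a $C^\infty$ density supported in $[1,1+\varepsilon]$, and
define
$$Qf(x)=Ef(\zeta_1x_1,\ldots,\zeta_Nx_N),\qquad
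f^\varepsilon(x)=Q^2f(x)+\varepsilon\sum_i|x_i|^p .$$
The operator $Q$ preserves $\cF_p$, so $f^\varepsilon\in\cF_p$. As
$\varepsilon\to0$, $f^\varepsilon\to f$ pointwise under a common polynomial
bound. By Lemma \ref{smooth}, it remains to check that $f^\varepsilon$ is
smooth.

The function $Qf$ is $C^\infty$ on $(0,\infty)^N$, and $s\mapsto Qf(se_i)$ is
$C^\infty$ on $(0,\infty)$. Properties (a)--(c) and polynomial growth give, on
the positive orthant,
$$0\le(Qf)_i(x)\le(Qf)_i(x_ie_i)\le c\,x_i^{p-1}(1+|x|)^k ,$$
with constants $c,k$ that may depend on $f$ and $\varepsilon$ and may change
from line to line. The same bound then holds for
$(Q^2f)_i(x)=E\big(\zeta_i\,(Qf)_i(\zeta_1x_1,\ldots,\zeta_Nx_N)\big)$.
Applying $x_j\partial_j$ to this formula and integrating by parts in $\zeta_j$
gives
$$x_j\,|(Q^2f)_{ij}(x)|\le c\,x_i^{p-1}(1+|x|)^k\qquad\text{for all }i,j.$$
Order the two indices so that $x_i\le x_j$. Since $p\ge2$, we see that the
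Hessian of $Q^2f$ is polynomially bounded on the open orthant. The gradient
thus extends to a locally Lipschitz function on the closed orthant, and its
$i$-th component vanishes on $\{x_i=0\}$. As $Q^2f$ is even in each variable,
its gradient is locally Lipschitz on $\R^N$. The term
$\varepsilon\sum_i|x_i|^p$ makes the first derivatives strictly positive on
$(0,\infty)^N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
For $f\in\cF_4$, the function $z\mapsto f(z_1^{1/4},\ldots,z_N^{1/4})$ is
convex on $[0,\infty)^N$. For smooth $f$ this follows from \eqref{L}, because
its Hessian at $z=(x_i^4)$ is $(L_{ij}(x)/(16x_i^3x_j^3))$. In general it
follows by the approximation above. So if $f$ is symmetric, the function
$$W(v)=Ef(v_1^{1/4}g_1,\ldots,v_N^{1/4}g_N)$$
is convex and symmetric.

We now use the argument of Marshall and Proschan \cite{MP}, as in \cite{MZ},
but apply it to the squared variances. Let $\Sigma$ be the covariance of
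$T\bY$, and put $v^0=(\sigma_j^2)$ and
$$v_i=(\Sigma^2)_{ii}=\sum_jT_{ij}^2\sigma_j^2 .$$
The matrix $(T_{ij}^2)$ is doubly stochastic, so $v$ is a convex combination of
permutations of $v^0$. By Theorem \ref{thm1} with $(p,\kappa)=(4,1)$,
$$Ef(T\bY)\le W(v)\le W(v^0)=Ef(\bY).$$
Since $\phi_{M,p}\in\cF_p\subset\cF_4$ for $p\ge4$, this proves \eqref{main}.

If $\Sigma$ is diagonal, its entries are the $\sigma_j$ in some order, and
equality holds. Suppose that $\Sigma$ is not diagonal, that $\sigma_N>0$, and
that $f=\phi_{M,p}$ with $M<N$. Then $\Sigma^2$ is not diagonal either, so
$|v|^2<\operatorname{tr}\Sigma^4=|v^0|^2$, and $v$ is not a permutation of
$v^0$. By the Hardy--Littlewood--P\'olya lemma, $v$ is obtained from $v^0$ by
finitely many steps of the form $v'\mapsto\theta v'+(1-\theta)v''$, where
$0\le\theta\le1$ and $v''$ is $v'$ with two entries $i,j$ exchanged. No step
increases $W$. At least one step has $0<\theta<1$ and $v_i'\ne v_j'$. Consider
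the event that $|g_i/g_j|$ is close to $1$, that $M-1$ of the other $|g_k|$ are
much larger than $|g_i|$, and that the remaining ones are much smaller. It has
positive probability, and on it the coordinates $i,j$ enter $f$ only through
the larger of the two. The convexity inequality for this step is strict there.
Hence $W(v)<W(v^0)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $\bX=T\bY$ and $\eta_i=EX_i^2$. Apply Theorem \ref{thm1} with
$(p,\kappa)=(2,2)$ to the vector $(X_i/\sqrt{\eta_i})$ and the function
$x\mapsto\phi_{M,2}(\sqrt{\eta_1}x_1,\ldots,\sqrt{\eta_N}x_N)$. By monotonicity
and homogeneity,
$$E\phi_{M,2}(\bX)\le\Big(1+2\max_i\sum_{j\ne i}\rho_{ij}^2\Big)^{1/2}
E\phi_{M,2}(\sqrt{\eta_1}g_1,\ldots,\sqrt{\eta_N}g_N).$$
The last expectation is a convex symmetric function of $\eta$, and
$\eta_i=\sum_jT_{ij}^2\sigma_j$. It is therefore at most $E\phi_{M,2}(\bY)$.
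\end{proof}

\noindent{\bf Remark.} Inequality \eqref{main} extends to a centered Gaussian
element of a separable Hilbert space, expanded in any orthonormal basis. By the
min-max principle, the eigenvalues of the covariance of the first $N$
coefficients are at most the first $N$ eigenvalues of the covariance operator.
One applies \eqref{main} and (a), and lets $N\to\infty$.

\medskip\noindent{\bf Remark.} For $0<p<2$ and $M\ge2$, inequality \eqref{main}
is false: rotate $\bY=(g,0,\ldots,0)$ by $\pi/4$ in the first two coordinates.
The range not decided here is thus $2\le p<4$. Our majorization step uses
$\kappa=1$, and the last line of the proof of Lemma \ref{smooth} then needs
$p\ge4$. At $p=2$, majorization of the variances would need $\kappa=0$, which
van Handel's example excludes.

\medskip\noindent{\bf Remark.} The closest earlier results to Theorem
\ref{thm1} keep the variances and lose a constant factor. See \cite{GLSW} for
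sums of the largest order statistics and \cite{LT} for sums of the smallest.
The case $M=N-1$, where van Handel's example lies, is studied further in
\cite{Ku}. Differentiating a Gaussian expectation with respect to the
covariance goes back to \cite{Pl,Sl}. For submodular functions of the signed
coordinates, the off-diagonal entries of $H$ have a fixed sign, and a
comparison follows at once. For functions of the moduli they do not, and Lemma
\ref{row} takes the place of that sign condition.

\end{document}
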